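\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\POne}{\mathrm{P}_1}
\newcommand{\FOOne}{\mathrm{FO}^1}
\newcommand{\COne}{\mathrm{C}^1}
\newcommand{\FOMod}{\mathrm{FO}^1_{\mathrm{MOD}}}
\newcommand{\Hartig}{\mathcal{L}_1[\mathrm{I}]}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Thr}{\mathrm{Thr}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\begin{frontmatter}
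\title{One-Variable Counting Logics Meet Craig Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We ask which fragments of $\POne$, the one-variable logic with
Presburger constraints, have Craig interpolation over finite unary structures.
A fragment is one-variable first-order logic with an arbitrary family of
Presburger-definable cardinality quantifiers. For the relativised (many-sorted)
form of interpolation we give the complete list. It consists of $\POne$ and three
explicit families, indexed by sets of moduli and by groups of invertible
residues. For ordinary interpolation the list is the same up to structures of
bounded size, and this proviso is necessary. In particular, $\POne$ is the only
fragment with interpolation that has both threshold counting and cardinality
comparison, and interpolation is decidable for fragments with finitely many
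quantifiers.
\end{abstract}

\begin{keyword}
Craig interpolation \sep generalized quantifiers \sep finite model theory
\sep Presburger arithmetic
\end{keyword}
\end{frontmatter}

\section{Introduction}

There are several ways of teaching the one-variable fragment $\FOOne$ of
first-order logic to count. Threshold quantifiers give the logic $\COne$, modulo
quantifiers give $\FOMod$, and the H\"artig quantifier, which says that two sets
have the same size, gives $\Hartig$. Bednarczyk~\cite{Bednarczyk} joined the
three in a logic $\POne$, where the sizes of definable sets may be subjected to
arbitrary Presburger constraints, and proved that its finite satisfiability
problem is \textsc{NP}-complete.

The logic $\POne$ is strictly stronger than the three logics put together, and
many other logics lie between $\FOOne$ and $\POne$. Is there anything canonical
about it, or about any of the others? A classical test is \emph{Craig
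interpolation}: whenever $\varphi\models\psi$, there should be a sentence
$\theta$ in the common signature with $\varphi\models\theta\models\psi$. The logic
$\Hartig$ fails the test. With auxiliary predicates it can certify both that at
least a third of the elements satisfy $P$ and that fewer do, but without them it
can say neither. In this paper we determine the fragments of $\POne$ that pass.

\subsection{Our contribution}

Throughout, structures are finite and unary. A \emph{fragment} is $\FOOne$
extended with any family of Presburger-definable cardinality quantifiers. We
single out the following \emph{standard} fragments.
\begin{center}
\begin{tabular}{l|cc}
 & no comparison of sizes & comparison of sizes\\ \hline
no thresholds & $\Mod_\Gamma$ & $\Per_\Gamma$\\
thresholds & $\Thr_D$ & $\POne$
\end{tabular}
\end{center}
The logic $\Thr_D$ has all thresholds and counts modulo the numbers in $D$. The
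logic $\Mod_\Gamma$ also counts modulo the numbers $m\in D$, but it sees a tuple
of residues only up to a common factor from a prescribed group $H_m$ of units
modulo $m$. For example, it may see residues modulo $5$ up to a common sign. The
logic $\Per_\Gamma$ adds all percentage constraints, and then $D$ must be closed
under products.

We prove in Theorem~\ref{thm:main} that a fragment has interpolation in the
relativised form, where auxiliary elements are allowed along with auxiliary
predicates, if and only if it is standard. A fragment with ordinary interpolation
coincides with a standard one on all structures above some fixed size. It may
differ from it on small structures, but not if it can say ``exactly one''.

Thus $\POne$ is canonical. If a fragment with interpolation can say ``exactly
one'' and can express a single property beyond threshold and modulo counting, then
it is all of $\POne$. We also show that interpolation is decidable for fragments
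with finitely many quantifiers. For instance, $\FOOne$ with the quantifier ``the
number of witnesses is divisible by $m$'' has interpolation exactly when $m\le3$.

\subsection{Our motivations and related work}

Our model is Maksimova's list of the superintuitionistic logics with
interpolation~\cite{Maksimova}, whose analogue above S4 was recently
completed~\cite{SantschiVooijs}. A related line of work characterises a logic as
the least extension of another one with interpolation, see ten Cate and
Comer~\cite{tenCateComer}. For extensions of full first-order logic by monadic
quantifiers, Caicedo~\cite{Caicedo} proved a general negative result.

The closest earlier results concern individual logics. Interpolation for $\POne$
itself is known. It follows from quantifier elimination for sets with cardinality
constraints~\cite{FefermanVaught,KuncakRinard}, as noted
in~\cite{RayaRingeissen}. Van Benthem and Icard~\cite{vanBenthemIcard} showed that
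monadic first-order logic with cardinality comparison lacks interpolation, and
that its second-order version reaches Presburger arithmetic. Our
Lemma~\ref{lem:linear} is a variant of the latter observation. The division into
recognisable and non-recognisable cardinality relations, which we use throughout,
also governs the results of B\`es~\cite{Bes} on monadic second-order logic over
$(\N,<)$. We are not aware of an earlier classification of counting logics by
interpolation.

\section{Preliminaries}

Structures are finite and non-empty, and signatures consist of unary predicates.
We write $\N_+$ for the positive integers, $\Z_m^\times$ for the group of units
modulo $m$, $\vec e_i$ for the unit vectors, and $|\vec x|$ for the sum of the
entries of $\vec x\in\N^k$. The \emph{support} of a vector is the set of its
non-zero coordinates.

\subsection{Semilinear sets}

A subset of $\N^k$ is \emph{semilinear} if it is a finite union of sets
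$\vec b+\N\vec p_1+\dots+\N\vec p_r$ with $\vec b,\vec p_j\in\N^k$. The
$\vec p_j$ are called \emph{periods}. An \emph{$m$-congruence} is a set
$\{\vec x\in\N^k\mid\vec x\bmod m\in O\}$ with $O\subseteq\Z_m^k$.
By~\cite{GinsburgSpanier,Presburger}, the semilinear sets are exactly the sets
definable in Presburger arithmetic, and exactly the Boolean combinations of
inequalities $\vec a\cdot\vec x\ge b$ with integer coefficients and of
$M$-congruences for some $M$. We call $M$ the \emph{modulus} of such a
description. A set is \emph{recognisable} if it has a description whose
inequalities all have the form $x_i\ge b$. It is \emph{homogeneous} if it has one
whose inequalities all have the form $\vec a\cdot\vec x\ge0$. We will use three
elementary facts.

\begin{itemize}
\item[(F1)] Fix a coordinate of a semilinear $R\subseteq\N^k$, and let
$R_a\subseteq\N^{k-1}$ be the \emph{section} obtained by setting it to $a$. If
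there are finitely many distinct sections in each coordinate, then $R$ is a
finite union of products of semilinear subsets of $\N$, so it is recognisable. If
$R$ is recognisable, the sequence $R_0,R_1,\dots$ is ultimately periodic, say with
least preperiod $t$ and least period $m$. Write $a\approx b$ if $R_{a+c}=R_{b+c}$
for all $c\in\N$. For $a<b$ we then have $a\approx b$ iff $a\ge t$ and $m\mid b-a$.

\item[(F2)] A set with a homogeneous description of modulus $M$ is closed under
multiplication by every positive $\lambda\equiv1\pmod M$. Hence two homogeneous
sets with finite symmetric difference agree on all non-zero vectors.

\item[(F3)] A \emph{cell} is a non-empty subset of $\Q_{\ge0}^k$ defined in
$\Q^k$ by finitely many homogeneous linear equations and strict inequalities. It
is a convex cone, open in its span. For a cell $\sigma\ne\{\vec0\}$, the lattice
$\Z^k\cap\spn\sigma$ is a direct summand of $\Z^k$ and has a basis inside
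$\sigma$. To find one, extend a primitive $\vec v_1\in\sigma$ to a basis and add a
large multiple of $\vec v_1$ to the other basis vectors.
\end{itemize}

\subsection{Syntax and semantics of fragments}

With a semilinear $R\subseteq\N^k$ we associate a quantifier $Q_R$. The formula
$Q_Rx.(\varphi_1,\dots,\varphi_k)$ holds if the formulae $\varphi_i(x)$ define
pairwise disjoint sets whose sizes form a vector in $R$. Disjointness is no
restriction, since one can pass to Venn regions. For example, the H\"artig
quantifier is $Q_\Delta x.(\varphi\wedge\neg\psi,\psi\wedge\neg\varphi)$, where
$\Delta\subseteq\N^2$ is the diagonal.

\begin{definition}
Let $\QQ$ be any family of semilinear sets. The \emph{fragment} $\FOOne(\QQ)$ is
built from the atoms $\top$ and $P(x)$ by Boolean connectives, $\exists x$ and the
quantifiers $Q_R$ with $R\in\QQ$. Fragments that have the same sentences up to
equivalence are identified.
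\end{definition}

Taking all semilinear sets gives the logic $\POne$ of~\cite{Bednarczyk}.

\subsection{Types and normal forms}

As in~\cite{Bednarczyk,PrattHartmann}, we describe a structure by its
\emph{characteristic vector}, which lists the number of elements of each atomic
$1$-type. A \emph{merge} is a map $f\colon\N^n\to\N^k$ of the form
$f(\vec z)_i=\sum_{j\in J_i}z_j$, where the \emph{blocks} $J_1,\dots,J_k$ are
pairwise disjoint and possibly empty. It is \emph{total} if the blocks cover
$\{1,\dots,n\}$. A family of semilinear sets is \emph{closed} if it contains
$\N_+$ and is closed under Boolean operations and preimages under merges.

\begin{lemma}\label{lem:sets}
An isomorphism-closed class of structures over a finite signature is definable in
$\FOOne(\QQ)$ iff its set of characteristic vectors lies in the least closed
family containing $\QQ$.
\end{lemma}

\begin{proof}
Every quantified subformula is a sentence, so nesting can be removed by a case
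distinction on truth values. A quantifier $Q_R$ applied to quantifier-free
formulae says that certain $1$-types are not realised and that a merge of the
characteristic vector is in $R$. Also, $\exists$ is $Q_{\N_+}$. Conversely, merges
are closed under composition, and $f^{-1}(R)$ is defined by applying $Q_R$ to the
disjunctions of the $1$-types in the blocks of $f$.
\end{proof}

A closed family contains $\{\vec0\}$, and membership in it is not affected by
padding vectors with zeros. Hence fragments correspond bijectively to closed
families. We identify the two, and write $R\in\LL$ for a set $R$ and a fragment
$\LL$.

\subsection{Interpolation}

Fix a fragment $\LL$. A class of $\tau$-structures is \emph{projective} if it
consists of the $\tau$-reducts of the models of an $\LL$-sentence. It is
\emph{relativised projective} if, in taking reducts, we also restrict the universe
to a designated non-empty predicate. Craig interpolation for sentences is
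equivalent to the statement that any two disjoint projective classes are
separated by a sentence. \emph{Relativised interpolation} is the same statement
for relativised projective classes. It corresponds to the many-sorted
interpolation of abstract model theory~\cite{Ebbinghaus}. It is \emph{uniform} if
the separating sentence can be chosen depending on the first class only.

Reducts act on characteristic vectors as total merges, and relativised reducts as
arbitrary merges. Up to padding, all merges arise in this way. We therefore call a
set \emph{projective} if it is the image of a set of $\LL$ under a total merge,
and \emph{relativised projective} if it is the image under any merge. All these
sets are semilinear. By Lemma~\ref{lem:sets}, $\LL$ has Craig interpolation iff
for all disjoint projective $U,V\subseteq\N^k$ there is $S\in\LL$ with
$U\subseteq S$ and $S\cap V=\emptyset$. The other forms translate in the same way.

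Some properties can be certified only in a large enough universe. Call
$R\subseteq\N^k$ \emph{$n$-projective} if the set
$\{(\vec x,y)\in\N^{k+1}\mid\vec x\in R,\ |\vec x|+y\ge n\}$ is projective.

We will construct projective sets by \emph{guessing}. Consider a condition on
pairwise disjoint finite sets $X_1,\dots,X_k$ of the form
\[
\text{there are }Z_1,\dots,Z_r\subseteq X_1\cup\dots\cup X_k\text{ such that }\beta .
\]
Here $\beta$ is a positive Boolean combination of statements ``$A_1,\dots,A_l$ are
pairwise disjoint and $(|A_1|,\dots,|A_l|)\in V$'', and the $A_j$ are built from
the $X_i$ and $Z_i$ by unions, intersections and differences. The condition
defines a set $U$ of vectors $(|X_1|,\dots,|X_k|)$.

\begin{lemma}\label{lem:guess}
\begin{enumerate}
\item If all sets $V$ are projective, so is $U$. If the $Z_i$ are allowed to be
arbitrary finite sets, $U$ is relativised projective.
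\item If all sets $V$ are $n$-projective, so is $U$.
\item If $\LL$ has Craig interpolation, and both $R$ and its complement are
$n$-projective, then some set of $\LL$ agrees with $R$ on all $\vec x$ with
$|\vec x|\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By also guessing the partitions that witness membership in the sets $V$, we
may assume that every $V$ is in $\LL$. The sizes of the Venn regions of the
tuples satisfying $\beta$ then form a set of $\LL$, and $U$ is its image under a
merge. The merge is total if no guessed set leaves $\bigcup X_i$.

In particular, $\beta$ may mention inclusions, non-emptiness, and bounds
$|A|\ge c$, the last by guessing $c$ disjoint non-empty subsets. So projective
sets are $n$-projective for all $n$. Taking the last argument empty shows that
$\{\vec x\in R\mid|\vec x|\ge n\}$ is projective whenever $R$ is $n$-projective.
This gives (3), and shows that $0$-projective means projective.

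(2) Add a set $Y$ of spare elements and require at least $n$ elements in total.
Give each statement one more argument, the set of all elements outside
$\bigcup A_j$, and apply (1).
\end{proof}

We use parts (1) and (2) without further mention.

\subsection{The standard fragments}

For a subgroup $H\le\Z_m^\times$, an \emph{$(m,H)$-congruence} is an
$m$-congruence whose set $O\subseteq\Z_m^k$ satisfies $hO=O$ for all $h\in H$.

\begin{definition}
A \emph{set of moduli} is a non-empty $D\subseteq\N_+$ closed under divisors and
least common multiples. A \emph{profile} $\Gamma$ consists of a set of moduli $D$
and of groups $H_m\le\Z_m^\times$ for $m\in D$, such that reduction modulo $d$
maps $H_m$ onto $H_d$ whenever $d\mid m$. The \emph{standard} fragments are
$\POne$ and the families of all Boolean combinations of the following conditions.
\begin{itemize}
\item $\Thr_D$: thresholds $x_i\ge b$, and $m$-congruences with $m\in D$.
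\item $\Mod_\Gamma$: equations $x_i=0$, and $(m,H_m)$-congruences with $m\in D$.
\item $\Per_\Gamma$, defined when $D$ is closed under products: inequalities
$\vec a\cdot\vec x\ge0$, and $(m,H_m)$-congruences with $m\in D$.
\end{itemize}
\end{definition}

These families are closed. If $d\mid m$, every $(d,H_d)$-congruence is an
$(m,H_m)$-congruence, so one modulus from $D$ suffices for any given set. For
$D=\{1\}$ we obtain $\COne$, $\FOOne$ and the \emph{percentage logic},
respectively. The logic $\FOMod$ is $\Mod_\Gamma$ with $D=\N_+$ and trivial groups.

The standard fragments are pairwise distinct. The four kinds are told apart by
$\{1\}$, which is not homogeneous, and $\Delta$, which is not recognisable. Within
a kind, $m\in D$ iff the fragment contains $m\N$. Finally,
$\{x\ge1\mid x\bmod m\in H_m\}$ is the least set of $\Mod_\Gamma$, and of
$\Per_\Gamma$, that includes $1+m\N$. Since $D$ can be generated by any set of
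primes, each of the three families has continuum many members.

\section{Interpolation in the fragments of \texorpdfstring{$\POne$}{P1}}

\subsection{Overview of the method}

We first check that the standard fragments have interpolation. For the converse we
are given quantifiers about which we know almost nothing, and we must recover the
standard ones from them. The argument splits according to two questions. The first
is whether $\LL$ contains a non-recognisable set. If it does, we extract an
approximate H\"artig quantifier. The second is whether $\LL$ counts, in the
following sense.

\begin{definition}
A fragment \emph{counts} if some finite subset of $\N$ with a positive element is
relativised projective.
\end{definition}

A fragment that counts can certify singletons in large structures, which leads to
$\Thr_D$ or $\POne$. If a fragment with interpolation does not count, all its sets
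turn out to be homogeneous. It then defines every congruence that respects the
symmetries of its own congruences, which leads to $\Mod_\Gamma$ or $\Per_\Gamma$.

\subsection{Interpolants in the standard fragments}

\begin{lemma}\label{lem:positive}
Every standard fragment has uniform relativised interpolation.
\end{lemma}

\begin{proof}
The family $\POne$ is closed under images by merges. So is $\Thr_D$: each of its
sets is a finite union of products of sets $\{c\}$ and $c+m\N$ with one $m\in D$,
and sums of such sets have the same form. In these two cases a relativised
projective set is its own separator.

Consider $\Mod_\Gamma$ and $\Per_\Gamma$. By taking unions it suffices to treat
$U=f(\sigma\cap C)$, where $f\colon\N^n\to\N^k$ is a merge, $\sigma$ is a cell, and
$C$ is an $(m,H_m)$-congruence given by $O$. For $\Mod_\Gamma$ the cell prescribes
only the support. Extend $f$ linearly. Then $\rho=f(\sigma)$ is a cell. Put
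$\Lambda=\Z^n\cap\spn\sigma$ and $\Lambda'=\Z^k\cap\spn\rho$, and let $e$ be the
index of $f(\Lambda)$ in $\Lambda'$, which is finite. For $\Mod_\Gamma$ the cell
$\rho$ again prescribes only the support, and $e=1$.

Write $e=e_1e_2$, where the prime factors of $e_1$ are in $D$ and those of $e_2$
are not. Then $m'=me_1\in D$. Define
\[
\Lambda_O=\{\vec z\in\Lambda\mid\vec z\bmod m\in O\},\qquad
S=\rho\cap\bigl(f(\Lambda_O)+m'\Z^k\bigr).
\]
Clearly $U\subseteq S$. Since $H_{m'}$ reduces into $H_m$, the second condition in
$S$ is an $(m',H_{m'})$-congruence, so $S$ belongs to the fragment.

Let $V$ be relativised projective and let $\vec x\in V\cap S$. We show that $V$
meets $U$. By (F2) there is a multiple $N\in D$ of $m$ such that $V$ is closed
under multiplication by positive $\lambda\equiv1\pmod N$. As $e_2$ is coprime to
$N$, we can choose such a $\lambda$ divisible by $e_2$. Write
$\vec x=f(\vec z)+m'\vec w$ with $\vec z\in\Lambda_O$. Then $\vec w\in\Lambda'$, so
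$\lambda e_1\vec w=f(\vec u)$ for some $\vec u\in\Lambda$. The vector
$\vec z'=\lambda\vec z+m\vec u$ lies in $\Lambda_O$, and $f(\vec z')=\lambda\vec x$.

Since $\vec x\in\rho$, there are an integer vector $\vec p\in\sigma$ and
$c\in\N_+$ with $f(\vec p)=c\vec x$. For large $t$ we have
$\vec z'+tN\vec p\in\sigma\cap C$. Thus $(\lambda+tNc)\vec x\in U\cap V$.
\end{proof}

\subsection{Extracting cardinality comparison}

\begin{lemma}\label{lem:strip}
Suppose that $\LL$ has Craig interpolation and contains a non-recognisable set.
Then it contains a symmetric set $E\subseteq\N^2$ that includes $\Delta$ and on
which $|x-y|$ is bounded.
\end{lemma}

\begin{proof}
Let $R\in\LL$ be non-recognisable, of dimension $k$ and with a description of
modulus $M$. By (F1) we may assume that it has infinitely many sections in the
first coordinate.

Define a projective set $U\subseteq\N^2$ by the following condition on $X,Y$.
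There are $A_0,\dots,A_M\subseteq Y$ such that for all $i<j$ there are disjoint
$Z_2,\dots,Z_k\subseteq Y\setminus(A_i\cup A_j)$ for which exactly one of
\[
(|X\cup A_i|,|Z_2|,\dots,|Z_k|),\qquad(|X\cup A_j|,|Z_2|,\dots,|Z_k|)
\]
is in $R$. Every $x$ occurs in some pair $(x,y)\in U$, because infinitely many
of the sections $R_{x+a}$ are distinct. On the other hand, each $y$ occurs with
only finitely many $x$. Indeed, if $|\vec z|\le y$ and $a$ is large compared with
$y$, membership of $(a,\vec z)$ in $R$ depends only on $\vec z$ and $a\bmod M$.
And two of the numbers $|A_i|$ are congruent modulo $M$.

Take a semilinear representation of $U$. By the above, some period has a positive
first entry, and every such period has a positive second entry. Among these
periods choose $(p,q)$ with $q/p$ least. Every period $(p',q')$ then satisfies
$pq'-qp'\ge0$. So there are $c,x_0,y_0\in\N$ with
\[
py-qx\ge-c\quad\text{for all }(x,y)\in U,\qquad
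(x_0+tp,\ y_0+tq)\in U\quad\text{for all }t\in\N .
\]

Now define a projective set $W$ by the following condition on $X,Y$. There are
pairwise disjoint sets $X_1,\dots,X_q\subseteq X\cup Y$ and
$Y_1,\dots,Y_p,B\subseteq Y$ such that the $X_i$ cover $X$, $|B|\ge c+1$, and
$(|X_i|,|Y_j|)\in U$ for all $i,j$. If $(x,y)\in W$, the largest $X_i$ and the
smallest $Y_j$ give
\[
(y-c-1)-x\ \ge\ p|Y_j|-q|X_i|\ \ge\ -c,
\]
so $y>x$. Conversely, put $c'=2pq+qx_0+py_0+c+1$. If $y\ge x+c'$, there are enough
elements to take $|X_i|=x_0+tp$ and $|Y_j|=y_0+tq$ with $t=\lceil x/(pq)\rceil$, so
$(x,y)\in W$.

Hence $W$ is disjoint from its mirror image. Let $S\in\LL$ separate the two, and
let $E$ consist of the pairs $(x,y)$ with $(x,y)\in S\Leftrightarrow(y,x)\in S$.
Then $\Delta\subseteq E$, and $|x-y|<c'$ on $E$.
\end{proof}

\begin{lemma}\label{lem:linear}
Suppose that $\Delta$ is $n$-projective. Then conditions defining $n$-projective
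sets may compare sums $\sum_i|A_i|$ and $\sum_j|B_j|$ by $=$, $\ge$ or $>$, even
when the sets overlap or repeat. In particular, every set
$\{\vec x\mid\vec a\cdot\vec x\ge0\}$ and its complement are $n$-projective.
\end{lemma}

\begin{proof}
Two non-empty sequences of natural numbers have equal sums iff they are the row
and column sums of a matrix over $\N$. So for equality we guess partitions
$A_i=\bigcup_jA_{ij}$ and $B_j=\bigcup_iB_{ij}$, with empty parts allowed, such
that $(|A_{ij}\setminus B_{ij}|,|B_{ij}\setminus A_{ij}|)\in\Delta$. For $\ge$ we
first pass to subsets of the $A_i$. For $>$ we require one of these subsets to be
proper.
\end{proof}

\subsection{Fragments that count}

\begin{lemma}\label{lem:one}
If $\LL$ counts, then $\{1\}$ is $n$-projective for some $n$. In particular,
$\{1\}$ is relativised projective.
\end{lemma}

\begin{proof}
Let $F\subseteq\N$ be relativised projective with maximum $d\ge1$. Collecting the
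discarded elements in a second coordinate gives a projective $V\subseteq\N^2$
whose first projection is $F$. Choose $(d,y_0)\in V$ and put $n=d+y_0$. Consider
the following condition on $X,Y$: the set $X$ is non-empty, $|X\cup Y|\ge n$, and
there are disjoint $A,B\subseteq Y$ with $|A|\ge d-1$ and $(|X\cup A|,|B|)\in V$.
It holds iff $|X|=1$ and $|X\cup Y|\ge n$.
\end{proof}

\begin{lemma}\label{lem:counting}
Suppose that $\LL$ has Craig interpolation and that $\{1\}$ is $n$-projective.
Then $\LL$ is included in a fragment $\KK$, either some $\Thr_D$ or $\POne$, all
of whose sets are $n$-projective.
\end{lemma}

\begin{proof}
Call $n$-projective sets \emph{good}. We can state $|A|=c$ by partitioning $A$ into
$c$ singletons. So finite sets are good, and a set is good as soon as it has a
good subset that omits only finitely many of its vectors.

\emph{Case 1: all sets of $\LL$ are recognisable.} Let $D$ be the set of moduli
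generated by the least periods of the sequences of sections of all $R\in\LL$, in
all coordinates. Then $\LL\subseteq\Thr_D$.

Let $m$ be one of these periods, say for the first coordinate of $R$. We show that
$m\N$ is good. Let $t$ be a multiple of $m$ not smaller than the preperiod. By
(F1), for each $0<r<m$ there are $c_r$ and $\vec z_r$ such that exactly one of
$(t+c_r,\vec z_r)$ and $(t+r+c_r,\vec z_r)$ is in $R$. Hence a number $a\ge t$ is
divisible by $m$ iff
\begin{equation}\label{eq:tests}
(a+c_r,\vec z_r)\in R\iff(t+c_r,\vec z_r)\in R\qquad\text{for all }0<r<m.
\end{equation}
Let $b$ be a multiple of $m$ exceeding all $c_r+|\vec z_r|$. Given $X$, guess a
partition $X=A\cup B$ with $|A|\ge t$ and $|B|=b$, and verify \eqref{eq:tests} for
$a=|A|$ using subsets of $B$ of the required sizes. This defines the multiples of
$m$ from $t+b$ on, so $m\N$ is good.

By removing $r$ elements we see that $r+m\N$ is good. Intersections and unions now
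give the residue classes modulo all members of $D$. Every set of $\Thr_D$ is a
positive Boolean combination of such conditions on single coordinates and of
conditions $x_i=c$ and $x_i\ge c$. So it is good.

\emph{Case 2: $\LL$ contains a non-recognisable set.} Take $E$ from
Lemma~\ref{lem:strip}. Let $d\ge0$ be the largest integer such that $(x,x+d)\in E$
for infinitely many $x$. Since $E$ is semilinear, there are $x_1$ and $M\ge1$ such
that $(x,x+d)\in E$ for all $x\in x_1+M\N$, while $y\le x+d$ for all $(x,y)\in E$
with $x\ge x_1$. Consider the following condition on $X,Y$: for some $0\le c<M$
there are $X'\subseteq X$ and $Y'\subseteq Y$ with
\[
|X\setminus X'|\ge c+d,\qquad|Y\setminus Y'|=c,\qquad|X'|\ge x_1,\qquad
(|X'|,|Y'|)\in E .
\]
It implies $y=|Y'|+c\le|X'|+d+c\le x$. It holds whenever $x\ge y\ge x_1+d$: take
$c=(y-x_1-d)\bmod M$ and $|X'|=y-c-d$. Each smaller value $j$ of $y$ is covered by
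the condition $y=j\wedge x\ge j$. So the order relation is good, and hence so is
$\Delta$.

For $\vec x\neq\vec0$ we express $\vec a\cdot\vec x\ge b$ by guessing a singleton
$Z$ and stating $\vec a\cdot\vec x\ge b|Z|$ through Lemma~\ref{lem:linear}. We
express $x_i\in r+m\N$ by removing $r$ elements and splitting the rest into $m$
equal parts. Every semilinear set is a positive Boolean combination of these
conditions, so we can take $\KK=\POne$.
\end{proof}

\subsection{Fragments that do not count}

\emph{Throughout this subsection, $\LL$ has Craig interpolation and does not count.}

\begin{lemma}\label{lem:homogeneous}
All sets of $\LL$ are homogeneous. Moreover, either membership in each set of
$\LL$ depends only on the support and on the residues modulo some number, or $\LL$
contains $\Delta$ and all sets $\{\vec x\mid\vec a\cdot\vec x\ge0\}$.
\end{lemma}

\begin{proof}
Suppose first that all sets of $\LL$ are recognisable. Fix $R\in\LL$ and a
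coordinate, and let $t$, $m$ and $\approx$ be as in (F1). Let $F$ be the set of all
$x$ for which there are $a_0,\dots,a_m\in\N$ making the numbers $x+a_i$ pairwise
inequivalent. An inequivalence is witnessed by a shift $c$ and by values of the
other coordinates, so $F$ is relativised projective. By (F1),
$F=\{0,\dots,t-1\}$. Since $\LL$ does not count, $t\le1$. This gives the first
alternative, and with it homogeneity.

Otherwise take $E$ from Lemma~\ref{lem:strip}. The set of all $d\in\N$ such that
$(x,y)\in E$ and $(x,y+d)\in E$ for some $x,y$ is finite and relativised
projective. So it is $\{0\}$, and therefore $E=\Delta$. By
Lemmas~\ref{lem:linear} and~\ref{lem:guess}(3) with $n=0$, the fragment contains all
sets $\{\vec x\mid\vec a\cdot\vec x\ge0\}$.

Let $R\in\LL$ have a description with modulus $M$ and inequalities
$\vec a_j\cdot\vec x\ge b_j$. Choose $b\ge\max_j|b_j|$, and $\lambda>b$ with
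$\lambda\equiv1\pmod M$. The set $R^*=\{\vec x\mid\lambda\vec x\in R\}$ is
homogeneous, since $\lambda\vec a_j\cdot\vec x\ge b_j$ amounts to
$\vec a_j\cdot\vec x>0$ if $b_j>0$, and to $\vec a_j\cdot\vec x\ge0$ otherwise. If
$R$ and $R^*$ disagree on $\vec x$, then $0<|\vec a_j\cdot\vec x|\le b$ for some $j$.

Let $F$ consist of the $d\ge1$ for which there is an $\vec x$ such that $R$ and
$R^*$ disagree on $\vec x$, and $d\le|\vec a_j\cdot\vec x|$ for every $j$ with
$\vec a_j\cdot\vec x\ne0$. The corresponding triples $(d,\vec x,\lambda\vec x)$
form a set of $\LL$, so $F$ is relativised projective. It is bounded by $b$, and
it contains $1$ if $R\ne R^*$. Hence $R=R^*$.
\end{proof}

Call $R\subseteq\N_+^k$ \emph{periodic} if it is the intersection of $\N_+^k$ with
a congruence. Such a set extends uniquely to a periodic subset of $\Z^k$. Let
$\RR$ be a finite non-empty family of periodic sets. The integers $u$ such that
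every extended $R\in\RR$ is invariant under all translations $u\vec e_l$ form a
group $m\Z$ with $m\ge1$. We put $m(\RR)=m$, regard the members of $\RR$ also as
sets of vectors over $\Z_m$, and define
\[
G(\RR)=\{h\in\Z_m^\times\mid hR=R\text{ for all }R\in\RR\}.
\]
The next lemma is in the spirit of the classical Galois connection between
relations and their symmetries.

\begin{lemma}\label{lem:galois}
If $\RR\subseteq\LL$, then $\LL$ contains every $(m(\RR),G(\RR))$-congruence.
\end{lemma}

\begin{proof}
Put $m=m(\RR)$. Let $k_0$ bound the dimensions of the sets in $\RR$, and let
$N=m(k_0m+1)$. Consider pairwise disjoint non-empty sets with sizes
$\vec g=(g_1,\dots,g_s)$, carrying \emph{labels} $\vec w\in\Z_m^s$. Call the
labelling \emph{faithful} if
\[
f(\vec g)\in R\iff f(\vec w)\in R
\]
for every $R\in\RR$ and every merge $f$ of matching dimensions with non-empty
blocks. For fixed labels this is a condition on $\vec g$ that belongs to $\LL$.

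\emph{Claim. If the labelling is faithful and at least $N$ labels equal $1$, then
$\vec g\equiv h\vec w\pmod m$ for some $h\in G(\RR)$.}

By the pigeonhole principle there is a set $J$ of $k_0m+1$ indices with label $1$
whose sizes have a common residue $h$. Let $R\in\RR$ have dimension $k$, and let
$\vec a\in\Z_m^k$. Choose disjoint blocks $J_1,\dots,J_k\subseteq J$ with
$1\le|J_l|\le m$ and $|J_l|\equiv a_l$. Faithfulness gives
\begin{equation}\label{eq:h}
h\vec a\in R\iff\vec a\in R .
\end{equation}
If $hu=0$ in $\Z_m$, then \eqref{eq:h} shows that all sets of $\RR$ are invariant
under all translations $u\vec e_l$, so $u=0$. Thus $h$ is a unit, and
$h\in G(\RR)$.

Now take any index $j$. Choose the blocks inside $J\setminus\{j\}$, and add $j$ to
the $l$-th one. By faithfulness and \eqref{eq:h},
\[
h\vec a+g_j\vec e_l\in R\iff\vec a+w_j\vec e_l\in R
\iff h\vec a+hw_j\vec e_l\in R .
\]
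This holds for all $R$ and $l$, and $h\vec a$ ranges over $\Z_m^k$. So
$g_j\equiv hw_j\pmod m$, which proves the claim.

Let $C\subseteq\N^r$ be an $(m,G(\RR))$-congruence given by $O$. Define a
projective set $U$ by the following condition on $X_1,\dots,X_r$. The sets $X_i$
can be partitioned into at most $N+r$ non-empty pieces altogether, and the pieces
labelled faithfully with at least $N$ labels equal to $1$, so that the sums of
the labels within $X_1,\dots,X_r$ form a vector in $O$. By the claim,
$U\subseteq C$. Conversely, if $\vec x\in C$ and some $x_i>N$, split $N$ singletons
off $X_i$ and label every piece by its true residue. This shows that
$C\setminus U$ is finite.

The same construction applies to the complement of $C$. A set of $\LL$ separating
the two projective sets differs from $C$ in finitely many vectors. By
Lemma~\ref{lem:homogeneous} and (F2) it agrees with $C$ outside $\vec0$. Hence
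$C\in\LL$.
\end{proof}

\begin{lemma}\label{lem:profile}
There is a profile $\Gamma$ such that $\Mod_\Gamma\subseteq\LL$ and every periodic
set of $\LL$ belongs to $\Mod_\Gamma$.
\end{lemma}

\begin{proof}
Let $\RR$ range over the finite non-empty families of periodic sets of $\LL$. If
$\RR\subseteq\RR'$, then $m(\RR)\mid m(\RR')$ and $G(\RR')$ reduces into $G(\RR)$.
So the divisors of the numbers $m(\RR)$ form a set of moduli $D$. For $d\in D$,
the image of $G(\RR)$ in the finite group $\Z_d^\times$ is defined for all
sufficiently large $\RR$ and decreases as $\RR$ grows. Let $H_d$ be its eventual
value. If $d\mid m$, a family large enough for both shows that $H_m$ maps onto
$H_d$. We have defined a profile $\Gamma$.

Every $(d,H_d)$-congruence is an $(m(\RR),G(\RR))$-congruence for large $\RR$, so
it is in $\LL$ by Lemma~\ref{lem:galois}. If $R\in\LL$ is periodic and
$m=m(\{R\})$, then $H_m\le G(\{R\})$, so $R\in\Mod_\Gamma$.
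\end{proof}

\begin{lemma}\label{lem:noncounting}
For this profile, $\LL=\Mod_\Gamma$, or $D$ is closed under products and
$\LL=\Per_\Gamma$.
\end{lemma}

\begin{proof}
In the first alternative of Lemma~\ref{lem:homogeneous}, split a set of $\LL$
according to supports and delete the zero coordinates. Apart from the zero vector,
the parts are periodic sets of $\LL$. Hence $\LL=\Mod_\Gamma$.

Assume the second alternative, and let $m,m'\in D$. A number is divisible by $mm'$
iff it equals $mu$ with $m'\mid u$. It is not divisible by $mm'$ iff it is not
divisible by $m$, or equals $mu$ with $m'\nmid u$. Both conditions are projective,
since we can split a set into $m$ equal parts. So the periodic set $mm'\N_+$ lies
in $\LL$, hence in $\Mod_\Gamma$, and $mm'\in D$. Thus $\Per_\Gamma$ is defined,
and it is included in $\LL$.

Conversely, let $R\in\LL$ have a homogeneous description of modulus $M$. Partition
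$\Q_{\ge0}^k$ into cells according to the signs of the coordinates and of the
linear forms in this description. Within a cell, membership in $R$ depends only on
residues modulo $M$. It suffices to show that $R\cap\sigma\in\Per_\Gamma$ for every
cell $\sigma\ne\{\vec0\}$. Take a lattice basis $\vec v_1,\dots,\vec v_r\in\sigma$
as in (F3). The set
\[
R'=\Bigl\{\vec t\in\N_+^r\ \Big|\ \sum_it_i\vec v_i\in R\Bigr\}
\]
is periodic with modulus $M$.

We claim that $R'\in\LL$. Consider the following condition on $T_1,\dots,T_r$.
There are non-empty $S_i\subseteq T_i$ such that each $T_i\setminus S_i$ splits
into $M$ equal, possibly empty, parts. Moreover, there are disjoint
$Z_1,\dots,Z_k\subseteq\bigcup_iT_i$ whose vector of sizes equals
$\sum_i|S_i|\vec v_i$ and lies in $R$. By Lemma~\ref{lem:linear} this defines a
projective subset of $R'$. Since we may take $|S_i|\le M$, it contains every
$\vec t\in R'$ with $|\vec t|\ge M\sum_i|\vec v_i|$. Using the complement of $R$, we
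similarly capture all but finitely many vectors of $\N_+^r\setminus R'$. By (F2), a
separator of the two sets, intersected with $\N_+^r$, equals $R'$.

By Lemma~\ref{lem:profile} there are $m\in D$ and an $H_m$-invariant
$O\subseteq\Z_m^r$ with $R'=\{\vec t\in\N_+^r\mid\vec t\bmod m\in O\}$. By (F3), the
coordinates in the basis $\vec v_1,\dots,\vec v_r$ extend to a linear map
$\ell\colon\Z^k\to\Z^r$. For an integer vector $\vec x\in\sigma$, choose
$\vec t\in\N_+^r$ congruent to $\ell(\vec x)$ modulo $Mm$. Then $\vec x$ and
$\sum_it_i\vec v_i$ lie in $\sigma$ and are congruent modulo $M$, so
\[
\vec x\in R\iff\vec t\in R'\iff\ell(\vec x)\bmod m\in O .
\]
The last condition is an $(m,H_m)$-congruence, as required.
\end{proof}

\subsection{The classification}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Let $\LL$ be a fragment of $\POne$, interpreted over finite unary structures.
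\begin{enumerate}
\item The following are equivalent: $\LL$ has relativised interpolation; $\LL$ has
uniform relativised interpolation; $\LL$ is standard.
\item If $\LL$ has Craig interpolation, there are a standard fragment
$\KK\supseteq\LL$ and a number $n$ such that every sentence of $\KK$ is equivalent
to a sentence of $\LL$ on all structures with at least $n$ elements. Moreover,
$\LL=\KK$ if $\KK$ has the form $\Mod_\Gamma$ or $\Per_\Gamma$, and also if $\LL$
can express $\exists^{=1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (2). If $\LL$ does not count, it equals $\Mod_\Gamma$ or
$\Per_\Gamma$ by Lemma~\ref{lem:noncounting}. If it counts, Lemmas~\ref{lem:one}
and~\ref{lem:counting} give $n$ and a fragment $\KK$, either $\Thr_D$ or $\POne$.
As $\KK$ is closed under complement, Lemma~\ref{lem:guess}(3) applies to each of
its sets. If $\{1\}\in\LL$, we may take $n=0$, and then $\LL=\KK$.

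For (1), by Lemma~\ref{lem:positive} it remains to show that a fragment with
relativised interpolation is standard. Such a fragment has Craig interpolation, so
we may assume that it counts. Then $\{1\}$ is relativised projective by
Lemma~\ref{lem:one}, and its complement is projective in every fragment. Hence
$\{1\}\in\LL$, and (2) applies.
\end{proof}

The restriction to large structures in (2) cannot be removed. Let $\LL_0$ consist
of the semilinear sets $R$ with $\vec e_i\in R\Leftrightarrow2\vec e_i\in R$ for
all $i$. This family is closed, because a merge sends a unit vector to a unit
vector or to $\vec0$. It contains $\{3\}$ but not $\{1\}$, so it is not standard.
Under a total merge the preimages of $\vec e_i$ are unit vectors, so a projective
set containing $\vec e_i$ also contains $2\vec e_i$. Hence disjoint projective sets
$U$ and $V$ are separated by $U\cup\{\vec e_i\mid2\vec e_i\in U\}\in\LL_0$, and
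$\LL_0$ has Craig interpolation.

\begin{corollary}\label{cor:canonical}
The logic $\POne$ is the only fragment with Craig interpolation that expresses
$\exists^{=1}$ and some property not expressible with threshold and modulo
quantifiers. In particular, it is the only one that subsumes both $\COne$ and
$\Hartig$.
\end{corollary}

\begin{proof}
Such a fragment is standard by Theorem~\ref{thm:main}(2). It contains a
non-homogeneous set and a non-recognisable set, which leaves only $\POne$.
\end{proof}

For $H\le\Z_m^\times$, write $\Mod_{m,H}$ for the fragment $\Mod_\Gamma$ in which
$D$ consists of the divisors of $m$ and $H_m=H$.

\begin{corollary}\label{cor:finite}
For finite $\QQ$, the fragment $\FOOne(\QQ)$ has Craig interpolation iff it equals
some $\Mod_{m,H}$. This is decidable from Presburger definitions of the sets in
$\QQ$. In particular, $\FOOne(\{m\N\})$ has Craig interpolation iff $m\le3$.
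\end{corollary}

\begin{proof}
The fragment $\LL=\FOOne(\QQ)$ has finitely many sets in each dimension, and they
can be listed effectively. Every standard fragment other than the $\Mod_{m,H}$ has
infinitely many subsets of $\N^2$, even if a fixed finite set of vectors is
ignored. So the first statement follows from Theorem~\ref{thm:main}.

Let $R\in\QQ$ have a description of modulus $M$. Suppose that membership in $R$
depends only on the support and on the residues modulo some $M'$. Then $M$ works
as well. Indeed, let $\vec x\equiv\vec y\pmod M$ have the same support $I$. Choose
$\vec p\in\N^k$ with support $I$ at which none of the linear forms in the
description vanishes, except those vanishing on all of $\Q^I$. For large $t$, the
vectors $\vec x+tM'\vec p$ and $\vec y+tM'\vec p$ satisfy the same inequalities and
$M$-congruences. So $R$ does not distinguish $\vec x$ from $\vec y$.

Hence this dependence can be tested by a Presburger sentence. If the test fails
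for some $R\in\QQ$, interpolation fails. Otherwise, splitting by supports yields a
finite family $\RR$ of periodic sets, including $\N_+$, that generates $\LL$.
Compute $m=m(\RR)$ and $H=G(\RR)$. Then $\LL\subseteq\Mod_{m,H}$, so $\LL$ does not
count, by (F2). By Lemmas~\ref{lem:galois} and~\ref{lem:positive}, $\LL$ has Craig
interpolation iff it contains all $(m,H)$-congruences. If two vectors over $\Z_m$
lie in different $H$-orbits, this is witnessed on at most $|H|\le m$ coordinates,
one for each $h\in H$. So it suffices to check the dimensions up to $m$, which is a
finite task.

For $\QQ=\{m\N\}$ we get $H=\Z_m^\times$. If $m\le3$, the orbit of a vector is
determined by which of the $x_i$ and $x_i+x_j$, for $i\neq j$, vanish modulo $m$.
If $m\ge4$, the vectors $(1,1)$ and $(1,2)$ lie in different orbits. The fragment
does not distinguish them, since neither has a non-empty subsum divisible by $m$.
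\end{proof}

\section{Conclusions and future work}

\subsection{Conclusions}

Over finite unary structures, a fragment of $\POne$ with relativised interpolation
is determined by whether it has thresholds, whether it compares sizes, which moduli
it uses, and which rescalings of residues it cannot see. The same holds for
ordinary interpolation once small structures are disregarded. Of the three logics
that $\POne$ was designed to subsume, $\COne$ and $\FOMod$ are on the list. The
logic $\Hartig$ is not, and by Lemmas~\ref{lem:positive} and~\ref{lem:linear} the
least fragment with interpolation above it is the percentage logic. Above both
$\COne$ and $\Hartig$ there is only $\POne$.

\subsection{Future work}

We have not listed the exceptional fragments, such as $\LL_0$, that have ordinary
but not relativised interpolation. By Theorem~\ref{thm:main} each of them agrees
with some $\Thr_D$ or with $\POne$ on large structures, so what remains is to
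describe their behaviour on small ones.

It would also be interesting to know the complexity of the problem in
Corollary~\ref{cor:finite}. Finally, Lemma~\ref{lem:strip} relies on semilinearity,
and we do not know what replaces the list when arbitrary cardinality quantifiers
are admitted.

\end{document}
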